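# The Optimal Speed of Selection and Recombination along Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a $(1,\lambda)$-Evolution Strategy with constant step-size and resampling maximizes a linear function under a linear constraint, simulations by Chotard, Auger and Hansen show a gain per evaluation of about $\theta^2$ at small constraint angles $\theta$. We ask whether another way of choosing parents can do better with the same mutations. We prove that every strategy with a single parent or centroid is limited to $\sqrt{2/\pi}\,\sin\theta\tan\theta$, whereas the optimum over all schemes of selection and convex recombination is of order $\theta^{4/3}$. This order is attained by two $(1,\lambda)$-strategies that are compared once every $\Theta(\theta^{-2/3})$ generations. Along an edge with two active constraints the optimal order is $\theta^{3/2}\ln^{1/4}(1/\theta)$. With three or more it is $\theta^{3/2}$.

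## I. Introduction

Evolution Strategies (ES) optimize a black-box function by adding Gaussian mutations to a parent and using the function values to choose the next parents. A simple way to respect constraints is to redraw each mutation until it is feasible. The basic test case is a linear function with one linear constraint. Its difficulty is set by the angle $\theta$ between the gradient and the outer normal of the constraint.

Arnold and Brauer [1] and Arnold [2] studied this problem through steady-state models. Chotard, Auger and Hansen [3], [4] proved that the $(1,\lambda)$-ES with constant step-size diverges at a positive speed, given by an integral against an invariant measure. In their simulations the gain per evaluation is close to $\theta^2$ at small angles, for each $\lambda$ tried. Later work treats non-Gaussian steps [5] and, through approximate models, recombination on a cone [6]. Each of these studies fixes the selection scheme.

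The insensitivity to $\lambda$ raises a question: *is $\theta^2$ a limit imposed by the mutations and the constraint, or can another selection scheme beat it?* We allow any population size, population structure and convex recombination, and we find the optimal order. For the problem of [3] it is $\theta^{4/3}$.

The exponent has a simple explanation. Two lineages kept apart for $T$ generations separate by about $\sqrt T$ along the constraint, which is worth $\theta\sqrt T$ in function value. The best of $T$ offspring lies within about $1/T$ of the constraint. The better lineage can therefore be recognized at cost $T$ once $\theta\sqrt T\approx1/T$, and keeping it gains $\theta/\sqrt T\approx\theta^{4/3}$ per evaluation. The main work is to show that no scheme does better.

Several ingredients come from elsewhere. Isolated subpopulations are the principle of nested ES, where they serve to adapt step-sizes [7], [8], and islands provably help on some discrete functions [9]. Our upper bound uses the inequality between selection bias and mutual information of [10], [11], and a determinant-doubling argument from linear bandits [12]. A square-root relation between speed and information rate also appears in chemotaxis [13]. Our three regimes reflect the classical rates for locating the endpoint of a density [14], [15]. General complexity bounds for ES, such as [16], concern the approach to an optimum. Related work on branching random walks treats optimal search with exactly observed positions [17] and a fixed selection rule under noise [18]. We know of no earlier bound over all selection schemes for the present problem, nor of a scheme with these mutations shown to beat $\theta^2$.

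Section II defines the problem and the strategies, and Section III collects preliminary facts. Section IV bounds the speed of single-parent strategies, and Section V that of all strategies. Section VI gives the matching algorithm, and Section VII discusses the results.

### Notations

We write $\varphi$ for the standard normal density in any dimension, $x_+=\max(x,0)$ and $x\vee y=\max(x,y)$. Mutual information, in nats, is denoted $I(\cdot\,;\cdot)$. The positive constants $c,C$ depend only on the pair $(K,\ell)$ defined below and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

## II. Problem statement and algorithm definition

### A. Linear function along an edge

Let $K\subset\mathbb R^k$ be a closed convex cone with nonempty interior. Let $\ell$ be a linear form of norm one that is positive on $K\setminus\{0\}$. For $\theta\in(0,\pi/2)$ and $x=(u,z)\in\mathbb R^k\times\mathbb R$, the problem is
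$$\text{maximize }\ f(x)=z\sin\theta-\ell(u)\cos\theta\quad\text{subject to } u\in K. \tag{1}$$
Further coordinates would affect neither $f$ nor feasibility, so we omit them.

The problem of [3] is the case $k=1$, $K=\mathbb R_+$, $\ell(u)=u$. There $u$ is the distance to the constraint and $z$ the position along it. When $K$ is cut out by $k$ independent linear constraints, (1) describes an edge of a linear program. We set
$$\epsilon=\tan\theta,\qquad y=f(x)/\cos\theta=\epsilon z-\ell(u).$$
Every feasible point satisfies $f(x)\le z\sin\theta$.

### B. Strategies with resampling

The step-size is constant and normalized to $1$. The initial point is $x_0=(u_0,0)$, with $u_0\in K$ and $\ell(u_0)\le1$. At evaluation $t\ge1$, a *strategy* acts as follows.

1. It chooses weights $w_{tj}\ge0$, $0\le j<t$, with sum one.
2. It adds a standard normal vector to the centre $\sum_jw_{tj}x_j$, redrawing this vector until the result $x_t=(u_t,z_t)$ is feasible.
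3. It observes $f(x_t)$ and the number $\tau_t$ of draws.

The weights are arbitrary measurable functions of the earlier observations and of an independent random seed. They may depend on $\theta$, $K$ and $\ell$. This covers plus and comma selection, tournaments, annealing, archives, islands, and intermediate recombination with nonnegative weights.

The *speed* of a strategy is
$$v=\limsup_{N\to\infty}\frac1N\,\mathbf E\max_{0\le t\le N}f(x_t),$$
and $v^\star(\theta)$ is its supremum over all strategies. An upper bound on $v$ also bounds the progress rate per evaluation simulated in [3].

## III. Preliminary results and definitions

### A. Feasible steps

The set $\Omega=K\cap\{\ell=1\}$ is compact. Put $\kappa=\max_{\omega\in\Omega}|\omega|$. Write $u=R\omega$ with $R=\ell(u)$ and $\omega\in\Omega$. Then $du=R^{k-1}dR\,d\omega$, where $d\omega$ is Lebesgue measure on $\Omega$ (a unit mass if $k=1$). Define
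$$p(m)=\int_K\varphi(u-m)\,du,\qquad p_0=p(0),\qquad \bar q=\frac1{p_0\sqrt{2\pi}}.$$

**Lemma 1.** *Consider an offspring of a centre $(m,z)$ with $m\in K$. Then $p(m)\ge p_0$. The number of draws, the component $u$ of the offspring and its increment $Z$ in the coordinate $z$ are independent, and $Z$ is standard normal. The variable $R=\ell(u)$ has the log-concave density*
$$q_m(R)=\frac{R^{k-1}\mathbf 1_{R>0}}{p(m)}\int_\Omega\varphi(R\omega-m)\,d\omega, \tag{2}$$
*and $q_m(R)\le\min(\bar q,CR^{k-1})$ for $R>0$.*

*Proof.* The first claim follows from $m+K\subset K$. Feasibility does not involve $z$, and in rejection sampling the accepted value is independent of the number of draws. The density of $u$ is $\varphi(u-m)\mathbf 1_K(u)/p(m)$, which gives (2) and the bound $CR^{k-1}$. This density is log-concave and at most $\varphi(u-m)/p_0$. Its marginal $q_m$ is therefore log-concave and at most $\bar q$. ∎

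### B. Ancestry vectors

Fix a horizon $N$ and let $\mathbf Z=(Z_1,\dots,Z_N)$ collect the increments in $z$. We may draw this standard normal vector in advance, independently of the $u$-components of all mutations. With $(e_t)$ the standard basis of $\mathbb R^N$,
$$z_t=a_t\cdot\mathbf Z,\qquad\text{where } a_0=0,\quad a_t=e_t+\sum_{j<t}w_{tj}a_j.$$
By induction, $a_t\in[0,1]^N$ and $a_t$ is supported on the first $t$ coordinates. It is known before evaluation $t$.

**Lemma 2.** *Every minor of the matrix $A$ with rows $a_1,\dots,a_N$ has absolute value at most $1$.*

*Proof.* Let $W=(w_{tj})_{1\le j<t\le N}$, completed by zeros. Then $A=(\mathrm{Id}-W)^{-1}$ and $\det(\mathrm{Id}-W)=1$. By Jacobi's identity for complementary minors, each minor of $A$ equals a minor of $\mathrm{Id}-W$ up to sign.

The latter is affine in each probability vector $(w_{tj})_{0\le j<t}$, so it suffices to treat point masses. In that case each row of $\mathrm{Id}-W$ has one entry $1$, at most one entry $-1$, and zeros elsewhere. Such a matrix is totally unimodular. ∎

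### C. The time scale

For $0<s\le1$ and small $\theta$, define $\psi$ and $r_\theta$ as follows.

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| $\psi(s)$ | $s$ | $s^2\ln(e/s)$ | $s^2$ |
| $r_\theta$ | $\lceil\theta^{-2/3}\rceil$ | $\lceil\theta^{-1}\ln^{-1/2}(1/\theta)\rceil$ | $\lceil\theta^{-1}\rceil$ |

As $\theta\to0$, we have in all three cases
$$\epsilon r_\theta\le C,\qquad\epsilon\sqrt{r_\theta}\to0,\qquad\psi(\epsilon\sqrt{r_\theta})\asymp1/r_\theta. \tag{3}$$

## IV. Single-parent case

A *single-parent strategy* samples $\lambda$ offspring of one parent in each generation. The next parent is a convex combination of that parent and those offspring. The $(1,\lambda)$-ES, the $(1+\lambda)$-ES and the $(\mu/\mu_w,\lambda)$-ES with nonnegative weights are examples.

**Theorem 1.** *For every $\lambda\ge1$ and every $\theta$, a single-parent strategy has speed at most $\bar q\sin\theta\tan\theta$. For $k=1$ this is $\sqrt{2/\pi}\,\sin\theta\tan\theta$.*

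*Proof.* Condition on the seed and on the whole past, including the parent $(m,z)$. Observing the value of offspring $i$ amounts to observing $X_i=R_i-\epsilon Z_i$. Its density $\tilde q$ is the convolution of $q_m$ with a normal density, so it is smooth, log-concave and at most $\bar q$. Differentiating the convolution gives Tweedie's formula
$$G_i:=\mathbf E(Z_i\mid X_i)=\epsilon\,\tilde q'(X_i)/\tilde q(X_i).$$
Since $\tilde q$ is unimodal,
$$\mathbf E(G_i)_+=\epsilon\int(\tilde q')_+=\epsilon\max\tilde q\le\epsilon\bar q.$$

If the offspring receive weights $w_i$, the $z$-coordinate of the parent increases by
$$\sum_iw_iZ_i\le\sum_i(G_i)_++\sum_iw_i(Z_i-G_i).$$
By Lemma 1, $G_i$ is also the mean of $Z_i$ given all observations of the generation. The last sum is thus a martingale difference, and its second moment is at most $\lambda$. Over $\lfloor N/\lambda\rfloor$ generations, Doob's inequality bounds the expected maximum of this martingale by $2\sqrt N$.

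An offspring exceeds its parent in $z$ by at most $|\mathbf Z|$, whose mean is at most $\sqrt N$. Hence $\mathbf E\max_{t\le N}z_t\le\epsilon\bar qN+3\sqrt N$, and $f\le z\sin\theta$ concludes the proof. ∎

## V. General case

With several lineages, the fate of a mutation can depend on many later evaluations, and the preceding argument fails. We instead bound the total information that a run carries about $\mathbf Z$. We condition on the seed, so the strategy is deterministic. The bounds below hold for every $u_0\in K$.

### A. Additional observations

Fix $1\le r\le\epsilon^{-2}$ and put $s=\epsilon\sqrt r$. We introduce an observer who sees more than the strategy does. The observer receives $H_1,O_1,H_2,O_2,\dots$ in this order.

The record $O_t$ consists of $\tau_t$, the $u$-components of the rejected points, the value $y_t$, and the direction $\omega_t=u_t/\ell(u_t)$.

The variable $H_t$ is an occasional *hint*. Start with $\Sigma_0=\mathrm{Id}_N$ and let $\sigma_t^2=a_t^\top\Sigma_{t-1}a_t$.

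- If $\sigma_t^2\le r$, no hint is given: $H_t=0$ and $\Sigma_t=\Sigma_{t-1}$.
- If $\sigma_t^2>r$, then $H_t=z_t+\sqrt r\,\zeta_t$, with $\zeta_t$ an independent standard normal variable, and $\Sigma_t^{-1}=\Sigma_{t-1}^{-1}+a_ta_t^\top/r$.

Which case applies is determined by $O_1,\dots,O_{t-1}$.

**Lemma 3.** *For all $j\le t$ we have $a_j^\top\Sigma_ta_j\le r$ and $\sigma_t^2\le r+1$. At most $9N/r$ hints are given.*

*Proof.* After a hint, the Sherman–Morrison formula gives $a_t^\top\Sigma_ta_t=r\sigma_t^2/(r+\sigma_t^2)<r$. The matrices $\Sigma_t$ decrease, so the first claim follows. Next, $\Sigma_{t-1}e_t=e_t$, and $a_t-e_t$ is a convex combination of earlier $a_j$ that is orthogonal to $e_t$. Hence $\sigma_t^2\le1+r$.

Let $h$ be the number of hints and $A_H$ the submatrix formed by the corresponding rows of $A$. Each hint multiplies $\det\Sigma^{-1}$ by $1+\sigma_t^2/r>2$. Expanding in principal minors, then using the Cauchy–Binet formula and Lemma 2,
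$$2^h\le\det\Big(\mathrm{Id}+\frac{A_H^\top A_H}{r}\Big)\le\sum_j\binom hj\binom Nj r^{-j}\le\sum_j\frac{(hN/r)^j}{(j!)^2}\le e^{2\sqrt{hN/r}}.$$
Thus $h\le4N/(r\ln^22)\le9N/r$. ∎

We use the following inequality of Brascamp and Lieb [19, Theorem 5.1]. Suppose that $X$ has a density proportional to $e^{-x^\top\Sigma^{-1}x/2}$ times a log-concave function. Then, for every vector $a$ and every $d\ge1$, the $d$-th absolute central moment of $a\cdot X$ is at most that of $\mathcal N(0,a^\top\Sigma a)$.

**Lemma 4.** *Given the observations up to $H_t$, or up to $O_t$, the law of $\mathbf Z$ has this form with $\Sigma=\Sigma_t$.*

*Proof.* Fix the observed values, and hence the weights. Then $z_j=a_j\cdot\mathbf Z$, $R_j=\epsilon z_j-y_j$ and $u_j=R_j\omega_j$ are affine functions of $\mathbf Z$. So is the centre $m_j=\sum_iw_{ji}u_i$.

Let $v_1,\dots,v_{\tau_j-1}\notin K$ be the rejected points. The density of $O_j$, given $\mathbf Z$ and the earlier observations, is
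$$\Big(\prod_{i<\tau_j}\varphi(v_i-m_j)\Big)\,R_j^{k-1}\mathbf 1_{R_j>0}\,\varphi(R_j\omega_j-m_j). \tag{4}$$
This is log-concave in $\mathbf Z$. No factor $1/p(m_j)$ occurs, because the rejected points are recorded. A hint contributes $\exp(-(a_j\cdot\mathbf Z)^2/2r)$ times a log-affine factor. Multiplying these factors by the prior $\varphi(\mathbf Z)$ proves the claim. ∎

### B. Information and speed

The next lemma, proved in the Appendix, bounds the information in one record.

**Lemma 5.** *Let $0<s\le1$ and $\hat m\in K$. Let $(m,\eta)$ be a random element of $K\times\mathbb R$ with*
$$\mathbf E|m-\hat m|^2\le\kappa^2s^2,\qquad\mathbf E|\eta|^d\le2s^d\quad(d=1,2,3).$$
*Given $(m,\eta)$, draw independently from $\mathcal N(m,\mathrm{Id}_k)$ until a point $R\omega\in K$ is obtained. Let $O$ consist of the list of rejected points, $R-\eta$ and $\omega$. Then $I((m,\eta);O)\le C\psi(s)$.*

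**Proposition 1.** *Let $(\hat u,\hat z)$ be a convex combination of $x_0,\dots,x_N$ with weights determined by the observations of the strategy. For $1\le r\le\epsilon^{-2}$,*
$$\mathbf E\hat z\le N\sqrt{10/r+C\psi(\epsilon\sqrt r)}.$$
*If $r\ge N$, the term $10/r$ can be omitted.*

*Proof.* Let $J=I(\mathbf Z;H_1,O_1,\dots,H_N,O_N)$. We bound $J$ by the chain rule.

Just before a hint, $z_t$ has conditional variance at most $r+1$, by Lemmas 3 and 4. The capacity formula for the Gaussian channel bounds the contribution of that hint by
$$\tfrac12\ln\big(1+(r+1)/r\big)\le\tfrac12\ln3.$$
All hints together contribute at most $5N/r$. If $r\ge N$ there are none, because $|a_t|^2\le N$.

Now condition on the observations up to $H_t$, and write $\mathbf E_t$ for the conditional mean. Put $\eta=\epsilon(z_t-\mathbf E_tz_t)$ and $\hat m=\mathbf E_tm_t\in K$. Then
$$m_t-\hat m=\epsilon\sum_{1\le j<t}w_{tj}(z_j-\mathbf E_tz_j)\,\omega_j.$$
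Lemmas 3 and 4 and Jensen's inequality show that $(m_t,\eta)$ satisfies the hypotheses of Lemma 5. Observing $y_t$ is equivalent to observing $\epsilon\mathbf E_tz_t-y_t=R_t-\eta$. Moreover, the law of $O_t$ depends on $\mathbf Z$ only through $(m_t,\eta)$. Each record therefore contributes at most $C\psi(s)$, and
$$J\le5N/r+CN\psi(s).$$

Finally, $\hat z=a\cdot\mathbf Z$, where $a\in[0,1]^N$ is a function of the observations. Let $\mathbf Z'$ be a copy of $\mathbf Z$ independent of $a$. As in [10], [11], the Donsker–Varadhan inequality gives, for every $\alpha>0$,
$$\alpha\,\mathbf E(a\cdot\mathbf Z)\le J+\ln\mathbf Ee^{\alpha a\cdot\mathbf Z'}\le J+\alpha^2N/2.$$
Optimizing over $\alpha$ yields $\mathbf E\hat z\le\sqrt{2NJ}$. ∎

**Theorem 2.** *For all sufficiently small $\theta$, every strategy and every $N\ge1$,*
$$\mathbf E\max_{0\le t\le N}f(x_t)\le CN\theta/\sqrt{r_\theta}.$$

*Proof.* Apply Proposition 1 to the best evaluated point with $r=r_\theta$. Then use (3) and $f\le z\sin\theta$. ∎

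The same proposition shows that a strategy cannot reach this order if it merges its population too often.

**Corollary 1.** *Suppose that every $D$ evaluations a strategy replaces all its points by one convex combination of them. If $D\le\epsilon^{-2}$, its speed is at most $C\theta\sqrt{\psi(\epsilon\sqrt D)}$. This is $o(\theta/\sqrt{r_\theta})$ whenever $D=o(r_\theta)$.*

*Proof.* Given the past, apply Proposition 1 to one block with $N=r=D$. The retained point gains at most $CD\sqrt{\psi(\epsilon\sqrt D)}$ in $z$ on average. Every displacement in $z$ within the block is bounded by the sum of its $|Z_t|$, which has second moment at most $D^2$. As in Theorem 1, the martingale part and the excursions within blocks contribute only $O(\sqrt{DN})$ over $N$ evaluations. The last claim follows from (3) and the form of $\psi$. ∎

## VI. Two-island case

We now construct a strategy that matches Theorem 2. Throughout this section $r=r_\theta$ and $s=\epsilon\sqrt r$.

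### A. Stability of one island

Each island is a $(1,\lambda)$-ES. We index its parents $(u_g,z_g)$ by generations, starting from an arbitrary feasible point. Then $(u_g)$ is a Markov chain, whose kernel we denote by $P$. Following [3], we use an exponential drift function, here $V=e^\ell$. We need constants that are uniform in $\theta$.

We use Harris' theorem in the quantitative form of [20]. Suppose that $V\ge1$ and $PV\le V/4+b$. Suppose also that $P(u,\cdot)\ge\alpha\nu$ on $\{V\le3b\}$, for some $\alpha>0$ and some probability measure $\nu$. Then there is a unique invariant probability measure $\Pi$, it satisfies $\Pi(V)\le4b/3$, and
$$\|P^g(u,\cdot)-\Pi\|_{TV}\le C'\gamma^gV(u),$$
where $C'$ and $\gamma<1$ depend only on $\alpha$ and $b$.

**Proposition 2.** *There are $\lambda\ge2$ and $\gamma<1$, depending only on $(K,\ell)$, such that the following hold for all sufficiently small $\theta$.*

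*(i) $\mathbf EV(u_g)\le4^{-g}V(u_0)+C$, and there is an invariant probability measure $\Pi$ with $\|P^g(u,\cdot)-\Pi\|_{TV}\le C\gamma^gV(u)$.*

*(ii) The distribution function $F$ of $\ell$ under $\Pi$ has a median $\mu$ with $F(\mu+x)\ge\frac12+cx$ and $F(\mu-x)\le\frac12-cx$ for $0\le x\le c$.*

*(iii) $z_g-z_0=B_g+L_g$, where $B$ is a random walk with standard normal steps, $L$ is nondecreasing, $B_0=L_0=0$ and $\mathbf EL_g\le C\epsilon g$.*

*Proof.* Let $D_i$ and $Z_i$ be the increments of $\ell$ and $z$ for offspring $i$. The selected index $\star$ minimizes $D_i-\epsilon Z_i$. Let $\circ$ be the index that minimizes $D_i$.

(i) Always $\mathbf Ee^{D_i}\le e^{1/2}/p_0$. If $\ell(u)\ge3$, consider the set
$$(1-3/\ell(u))\,u+\{v\in K:\ell(v)\le1\}.$$
It is feasible, has a fixed positive volume, and lies within distance $4\kappa$ of $u$. Hence $\Pr(D_i\le-2)\ge c$. For $\lambda$ large enough,
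$$\mathbf Ee^{D_\circ}\le e^{-2}+(1-c)^{\lambda-1}e^{1/2}/p_0\le1/5.$$
Also $D_\star\le D_\circ+2\epsilon\max_i|Z_i|$, and $\mathbf Ee^{2\epsilon\max_i|Z_i|}\le5/4$ for small $\theta$. By independence, $PV\le V/4$ on $\{\ell\ge3\}$ and $PV\le C$ elsewhere.

Fix $M>0$. An offspring with $\ell\le M$ is selected if its $Z$ is positive while all the others have negative $Z$ and $\ell>M$. The transition density is therefore bounded below on $(K\cap\{\ell\le M\})^2$ by a positive constant independent of $\theta$. Harris' theorem gives (i).

(ii) By Lemma 1 and invariance, $F$ has a density bounded by $\lambda\bar q$. Together with $\Pi(V)\le C$, this gives $\mu\in[c,C]$. Invariance and the lower bound on the transition density, for $M$ large enough, show that $F'(R)\ge cR^{k-1}$ almost everywhere on $[0,\mu+1]$. This proves (ii).

(iii) The variable $Z_\circ$ is standard normal and independent of the past. We take it as the increment of $B$. The increment of $L$ is then $Z_\star-Z_\circ$, and
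$$0\le D_\star-D_\circ\le\epsilon(Z_\star-Z_\circ).$$
So $L$ is nondecreasing. Since $D_i-D_j$ has density at most $\bar q$ for $i\ne j$,
$$\mathbf E(Z_\star-Z_\circ)\le\sum_{i\ne j}\mathbf E\big(|Z_i-Z_j|\,\mathbf 1_{|D_i-D_j|\le\epsilon|Z_i-Z_j|}\big)\le4\lambda^2\bar q\,\epsilon.\qquad∎$$

### B. Measuring the position of an island

We define the *score* $S$ of a point $(u,z)$, using at most $\lambda r$ evaluations.

- **For $k=1$:** sample $r$ offspring of the point. The score is their best value $y^*$ of $y$.
- **For $k\ge3$:** run the $(1,\lambda)$-ES from the point for $r$ generations. The score is the $\lceil r/2\rceil$-th largest value of $y$ among the $r$ new parents.
- **For $k=2$:** compute $y^*$ as for $k=1$. Sample $r$ further offspring of the point, with values $y_i$, and put $\rho_i=y^*-y_i$. With $d_0=r^{-1/3}$ and $d_1=r^{-1/4}$, define
$$\chi(\rho)=\Big(\frac1\rho-\frac2{d_0+d_1}\Big)\mathbf 1_{[d_0,d_1]}(\rho),\qquad\Lambda=\int\chi,\qquad\hat\alpha=\frac{2\,\#\{i:\rho_i\in[d_0,d_1]\}}{r(d_1^2-d_0^2)}.$$
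The score is $S=y^*+(r\Lambda\hat\alpha)^{-1}\sum_i\chi(\rho_i)$, or $y^*$ if $\hat\alpha=0$.

We write $X=O_P(b)$ with the following meaning. For all $M,\delta>0$ there is $\Gamma$ such that, for all sufficiently small $\theta$, $\Pr(|X|>\Gamma b)\le\delta$ uniformly over points with $\ell(u)\le M$.

**Lemma 6.** *Let $\mu_\theta=0$ if $k\le2$, and let $\mu_\theta$ be the median in Proposition 2 if $k\ge3$. Then $S=\epsilon z-\mu_\theta+O_P(s)$.*

*Proof.* For $\ell(u)\le M$, formula (2) gives $q_u(R)\ge c_MR^{k-1}$ on $(0,1]$, with $c_M>0$. Among $r$ offspring we thus have $\min_iR_i=O_P(r^{-1/k})$. Also $\max_i|Z_i|=O_P(\sqrt r)$. Hence
$$y^*=\epsilon z+O_P(r^{-1/k}+s). \tag{5}$$

*Case $k=1$.* Here $s\asymp1/r$, so (5) is the claim.

*Case $k\ge3$.* By Proposition 2(iii) and (3), $\max_{g\le r}|z_g-z|=O_P(\sqrt r)$. Therefore $S=\epsilon z-\hat\mu+O_P(s)$, where $\hat\mu$ is the $\lceil r/2\rceil$-th smallest of the $\ell(u_g)$.

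For $\phi=\mathbf 1_{\ell\le x}-F(x)$ and $i\le j$, Proposition 2(i) gives $|\mathbf E\,\phi(u_i)\phi(u_j)|\le C\gamma^{j-i}V(u)$. The empirical distribution function $\hat F$ thus satisfies
$$\mathbf E(\hat F(x)-F(x))^2\le CV(u)/r.$$
Chebyshev's inequality at $x=\mu_\theta\pm\Gamma r^{-1/2}$, with Proposition 2(ii), gives $\hat\mu=\mu_\theta+O_P(r^{-1/2})$. Finally $r^{-1/2}\asymp s$.

*Case $k=2$.* Here $s\asymp(r\ln r)^{-1/2}$. By (5), $\eta:=\epsilon z-y^*=O_P(r^{-1/2})$. Condition on $\eta$, and assume $|\eta|\le d_0/2$, which holds with probability tending to one.

Let $\alpha=\varphi(u)\int_\Omega d\omega/p(u)$, which lies in $[c_M,C]$. Since $\varphi$ is Lipschitz, (2) gives
$$|q_u(x)-\alpha x|\le C\big(x^2+(-x)_+\big)\qquad\text{for all real }x.$$
The variable $\rho_i=R_i-\epsilon Z_i-\eta$ has density $\rho\mapsto\mathbf E\,q_u(\rho+\eta+\epsilon Z_i)$. On $[d_0,d_1]$ this equals $\alpha(\rho+\eta)+O(\rho^2+\epsilon)$. As $\epsilon\le C/r\le Cd_0^2$, it equals
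$$\alpha(\rho+\eta)+O(\rho^2). \tag{6}$$

Now $\int\rho\chi(\rho)\,d\rho=0$, $|\chi(\rho)|\le1/\rho$ on $[d_0,d_1]$, and $\Lambda\sim\frac1{12}\ln r$. So (6) gives $\mathbf E\chi(\rho_i)=\alpha\eta\Lambda+O(r^{-1/2})$ and $\mathbf E\chi(\rho_i)^2=O(\ln r)$. By Chebyshev's inequality,
$$\frac1{r\Lambda}\sum_i\chi(\rho_i)=\alpha\eta+O_P(s).$$
The binomial count in $\hat\alpha$ has mean of order $\sqrt r$, and (6) gives $\mathbf E\hat\alpha=\alpha+O(r^{-1/12})$. Thus $\hat\alpha=\alpha+O_P(r^{-1/12})$. It follows that
$$S=y^*+\eta+O_P(r^{-7/12}+s)=\epsilon z+O_P(s).\qquad∎$$

### C. The optimal speed

The *two-island strategy* with isolation time $T$ repeats the following epoch.

1. From the current point, run two independent $(1,\lambda)$-ES for $T$ generations each.
2. Compute the scores of the two final parents.
3. Keep the final parent with the higher score as the current point.

For $k\ne2$ each score is the value of an evaluated point identified by its rank, so the strategy uses comparisons only.

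**Theorem 3.** *As $\theta\to0$, the optimal speed on problem (1) satisfies*
$$v^\star(\theta)\asymp\begin{cases}\theta^{4/3}&\text{if }k=1,\\ \theta^{3/2}\ln^{1/4}(1/\theta)&\text{if }k=2,\\ \theta^{3/2}&\text{if }k\ge3.\end{cases}$$
*The two-island strategy attains this order, with $\lambda$ independent of $\theta$ and a suitable $T\asymp r_\theta$.*

*Proof.* The displayed expression is of order $\theta/\sqrt{r_\theta}$, so the upper bound is Theorem 2.

For the lower bound, let an epoch start at $(u,z)$. By Proposition 2(iii), its final parents are $(u^i,z+B^i+L^i)$, $i=1,2$. Here $B^1,B^2$ are independent $\mathcal N(0,T)$ variables and $L^i\ge0$. The retained point $u'$ satisfies
$$\mathbf EV(u')\le\mathbf EV(u^1)+\mathbf EV(u^2)\le\tfrac12\mathbf EV(u)+C.$$
By induction, all current points and final parents have $\mathbf EV\le C_1$, with $C_1$ independent of $T$, $\theta$ and the epoch.

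Choose $M$ with $C_1e^{-M}\le1/400$. Take $\Gamma\ge1$ from Lemma 6 for this $M$ and $\delta=1/400$. Set $T=\lceil400\Gamma^2\rceil r$, so that $\Gamma s\le\epsilon\sqrt T/20$. By Markov's inequality and (3), for small $\theta$,
$$\Pr(L^i>\sqrt T/20)\le C\epsilon\sqrt T\le1/400.$$
Outside an event $\mathcal E$ of probability at most $6/400<1/50$, both scores therefore satisfy
$$\big|(S^i+\mu_\theta)/\epsilon-z-B^i\big|\le\sqrt T/10.$$

Outside $\mathcal E$, the retained island has $B^i\ge\max(B^1,B^2)-\sqrt T/5$. On $\mathcal E$ it falls short of the maximum by at most $|B^1-B^2|$, and
$$\mathbf E\big(|B^1-B^2|\mathbf 1_{\mathcal E}\big)\le\sqrt{2T/50}=\sqrt T/5.$$
Since $\mathbf E\max(B^1,B^2)=\sqrt{T/\pi}$, each epoch increases $\mathbf Ez$ by at least
$$(\pi^{-1/2}-2/5)\sqrt T\ge\sqrt T/7.$$

An epoch costs at most $4\lambda T$ evaluations, and the current point always has $\mathbf E\ell(u)\le\ln C_1$. Hence
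$$\mathbf E\max_{t\le N}f(x_t)\ge\Big\lfloor\frac N{4\lambda T}\Big\rfloor\frac{\sqrt T}7\sin\theta-\ln C_1.$$
The speed is at least $\sin\theta/(28\lambda\sqrt T)\ge c\,\theta/\sqrt{r_\theta}$. ∎

## VII. Discussion

The quadratic law observed in [3] bounds every single-parent strategy, but it is not a limit of isotropic mutation with resampling. On the same problem, two islands are faster by a factor of order at least $\theta^{-2/3}$, with all their evaluations counted. This happens on a noise-free linear program, with no local optima to escape. For one constraint, more islands, convex recombination, unlimited memory and exact function values can improve only the constant. Corollary 1 shows that the long isolation is necessary.

The results determine orders as $\theta\to0$ for a fixed cone. We have not identified the optimal constants, nor the angle below which two islands overtake one. The isolation time is chosen as a function of $\theta$, and for $k=2$ our score uses function values.

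The upper bound concerns independent mutations of fixed size and shape around convex combinations of earlier points. It does not cover step-size adaptation, extrapolation or covariance matrix adaptation. A point moving along the constraint at unit speed would gain $\sin\theta$ per step, and Theorem 3 shows that selection and convex recombination cannot approach this. It thus adds a reason, beyond the one given in [3], to adapt the sampling distribution near constraints.

## References

[1] D. V. Arnold, D. Brauer. On the behaviour of the (1+1)-ES for a simple constrained problem. *PPSN X*, 2008.

[2] D. V. Arnold. On the behaviour of the (1,λ)-ES for a simple constrained problem. *FOGA*, 2011.

[3] A. Chotard, A. Auger, N. Hansen. Markov chain analysis of evolution strategies on a linear constraint optimization problem. arXiv:1404.3023, 2014.

[4] A. Chotard, A. Auger, N. Hansen. Markov chain analysis of cumulative step-size adaptation on a linear constrained problem. *Evolutionary Computation* 23, 2015.

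[5] A. Chotard, M. Holeňa. A generalized Markov-chain modelling approach to (1,λ)-ES linear optimization. arXiv:1406.4619, 2014.

[6] P. Spettel, H.-G. Beyer. Analysis of the $(\mu/\mu_I,\lambda)$-CSA-ES with repair by projection applied to a conically constrained problem. arXiv:1901.07871, 2019.

[7] M. Herdy. Reproductive isolation as strategy parameter in hierarchically organized evolution strategies. *PPSN II*, 1992.

[8] D. V. Arnold, A. MacLeod. Step length adaptation on ridge functions. Technical Report CS-2006-08, Dalhousie University, 2006.

[9] J. Lässig, D. Sudholt. The benefit of migration in parallel evolutionary algorithms. *GECCO*, 2010.

[10] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[11] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NIPS*, 2017.

[12] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

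[13] H. H. Mattingly, K. Kamino, B. B. Machta, T. Emonet. *Escherichia coli* chemotaxis is information limited. *Nature Physics* 17, 2021.

[14] M. Woodroofe. Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics* 43, 1972.

[15] I. A. Ibragimov, R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[16] O. Teytaud, S. Gelly. General lower bounds for evolutionary algorithms. *PPSN IX*, 2006.

[17] R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability* 19, 2009.

[18] C. Desmarais, E. Schertzer, Z. Talyigás. $K$-branching random walk with noisy selection: large population limits and phase transitions. arXiv:2509.26254, 2025.

[19] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22, 1976.

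[20] M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

## Appendix

*Proof of Lemma 5.* Let $v_1,\dots,v_{\tau-1}$ be the rejected points, $v_\tau=u=R\omega$ the accepted one, and $\rho=R-\eta$. Given $(m,\eta)$, the density $\mathsf p$ of $O$ is (4), with centre $m$ and $R=\rho+\eta$. For any positive function $\mathsf q$ of $O$ with finite total mass $Q$,
$$I((m,\eta);O)\le\mathbf E\ln(\mathsf p/\mathsf q)+\ln Q. \tag{7}$$

*The reference function.* Let $\beta(\rho)=\rho$ for $\rho\ge s$ and $\beta(\rho)=se^{\rho/s-1}$ for $\rho<s$. Put $b(\rho)=\min(1,e^{\rho/s})$ if $k=1$, and $b=\beta^{k-1}$ if $k\ge2$. In both cases $b(\rho)\ge\rho^{k-1}\mathbf 1_{\rho>0}$, and the difference has integral at most $s^k$. Take
$$\mathsf q=\Big(\prod_{i<\tau}\varphi(v_i-\hat m)\Big)\,b(\rho)\,\varphi(\rho\omega-\hat m).$$
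Integrating over the rejected points and summing over $\tau$ gives a factor $1/p(\hat m)\le1/p_0$. With $\rho^{k-1}\mathbf 1_{\rho>0}$ in place of $b$, the total mass would be one. Hence $\ln Q\le Cs^k\le C\psi(s)$.

*The log-ratio.* Since $\rho\omega=u-\eta\omega$,
$$\ln\frac{\mathsf p}{\mathsf q}=\sum_{i\le\tau}\ln\frac{\varphi(v_i-m)}{\varphi(v_i-\hat m)}+\frac{\eta^2|\omega|^2}2-\eta\,\omega\cdot(m-\hat m)+Y,$$
where
$$Y=\ln\frac{R^{k-1}}{b(R-\eta)}-\eta\,\omega\cdot(u-m).$$
By Wald's identity, the sum has conditional mean $|m-\hat m|^2/(2p(m))$. The first three terms thus have total mean at most $Cs^2$. It remains to bound $\mathbf EY$. Write $\mathbf E'$ for the mean given $(m,\eta)$.

*Case $k=1$.* We have $-\ln b(R-\eta)=(\eta-R)_+/s$. Since $R>0$ has density at most $\bar q$, and $\mathbf E'|u-m|\le1/p_0$,
$$\mathbf E'Y\le\bar q\,\eta^2/s+|\eta|/p_0.$$
Hence $\mathbf EY\le Cs$.

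*Case $k\ge2$.* The derivative of $R\mapsto R^{k-1}\varphi(R\omega-m)$ has integral zero over $(0,\infty)$. This gives
$$\mathbf E'\big(\omega\cdot(u-m)\big)=(k-1)\,\mathbf E'(1/R).$$
The function $\ln\beta$ is concave with derivative $1/(\rho\vee s)$, and $\ln R\le\ln\beta(R)$. Therefore
$$\frac{\mathbf E'Y}{k-1}\le\mathbf E'\Big(\frac\eta{(R-\eta)\vee s}-\frac\eta R\Big).$$
Insert $\eta/(R\vee s)$ between the two terms, and use $R\vee s\le(1+|\eta|/s)\big((R-\eta)\vee s\big)$. The right-hand side is then at most
$$\eta^2\Big(1+\frac{|\eta|}s\Big)\mathbf E'\frac1{(R\vee s)^2}+|\eta|\,\mathbf E'\frac{\mathbf 1_{R<s}}R.$$
By Lemma 1, $q_m(R)\le CR^{k-1}$. The first expectation is thus at most $C\ln(e/s)$ for $k=2$, and at most $C$ for $k\ge3$. The second is at most $Cs^{k-1}$. The moment bounds on $\eta$ give $\mathbf EY\le C\psi(s)$, and (7) completes the proof. ∎
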